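# A sharp cue threshold for alternating projection neural networks with random bipolar libraries

Claude

*Autonomous unpublished manuscript*

**Abstract**

An alternating projection neural network (APNN) stores $N$ vectors on $L$ neurons. Its linear iteration needs at least $N$ clamped neurons to restore them. For a random bipolar library, we identify a much smaller critical number, $P_*=\frac{\sqrt2}{3}N^{3/2}L^{-1/2}$. Fix $\epsilon,\delta>0$. If $L^{1/3+\delta}\le N\le L^{1-\delta}$, then $(1+\epsilon)P_*$ known states suffice for exact recall of a given vector, with probability tending to one. The procedure uses the usual interconnects, cubic operations on the states, and $L^{o(1)}$ iterations. It tolerates relative noise $(N/L)^2$.

We prove two converses for $(1-\epsilon)P_*$ known states. If $L^{1/2+\delta}\le N\le L^{1-\delta}$, every polynomial of degree at most $L^{\delta/700}$ in the Hebbian matrix has asymptotically trivial mean square error. If $L^{0.96}\le N=o(L)$ and the relative noise is at least $L^{-0.08}$, no network recalls the vector in $L^{0.04}$ iterations, whatever it computes between them.

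*Keywords.* Content-addressable memories; projection rule; capacity; low-degree polynomials; noise.

## 1. Introduction

The APNN [1, 2] is a content-addressable memory whose interconnect matrix projects onto the span of a library, as in the projection rule [3]. A library vector is recalled by clamping $P$ neurons to its known values, which we call the *cue*. Oh, Marks and Sarr [1] describe the capacity as proportional to $P$. For a bipolar library, they use a sign operation to end the iteration early.

In this paper, we show that bipolarity changes the order of the capacity. The fact that each floating neuron has value $\pm1$ is information about the vector sought. In the ranges stated in the abstract, the resulting capacity is

$$N\sim\left(\tfrac92P^2L\right)^{1/3}. \tag{1}$$

For example, one of $L^{2/3}$ stored vectors can be recalled from $0.48\sqrt L$ of its entries.

A converse must restrict the computation. At the loads considered here, the span of a random bipolar library contains, with high probability, no bipolar vectors except the library and its negatives [4]. Exhaustive search therefore needs only $O(\log N)$ known states. We give two converses with the constant in (1). The first restricts the degree of the recall rule. The second restricts only the number and precision of the passes through the interconnects.

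Without a cue, the problem is a form of independent component analysis. Efficient methods reach $N$ of about $\sqrt L$ [5, 6], and there are low-degree lower bounds at that scale for related models [6, 7]. Richard and Montanari [8] found that side information gives message passing for tensor PCA a threshold of the type that appears below. Azar and Nadler [9] study a trade between labeled and unlabeled data for sparse Gaussian mixtures. Sharp low-degree estimation bounds are known for several models with independent entrywise noise [13, 14]. For iterative algorithms, the bounds of [16] cover a fixed number of Lipschitz or polynomial steps. Those of [17] allow arbitrary steps, but concern logarithmically many products with a Gaussian matrix. Both converses here apply when the entire library is bipolar, and the second allows polynomially many arbitrary steps.

## 2. Preliminaries

### 2.1. Library and interconnects

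The library matrix $F$ is $L\times N$, with independent uniform $\pm1$ entries. We wish to recall its first column, $f$. The cue consists of the entries of $f$ on a fixed set of $P$ neurons. Let $T$ be the orthogonal projection onto the column space of $F$. Let $K=FF^{\mathrm T}$ be the Hebbian matrix, which determines $T$. Put

$$\alpha=N/L,\qquad P_*=\tfrac{\sqrt2}{3}N^{3/2}L^{-1/2}.$$

A *sweep* is one pass of a state $s$ through the interconnects. At noise level $\sigma$, it returns

$$Ts+\sigma L^{-1/2}\|s\|z, \tag{2}$$

where $z$ is a fresh standard Gaussian vector. This is the white feedback noise of [1], scaled to the state.

Limits are taken as $L\to\infty$, with $\epsilon,\delta\in(0,\frac12)$ fixed. The constants $c,C>0$ may depend on $\epsilon$ and $\delta$. We write $\odot$ for the entrywise product and $(x)_d=x(x-1)\cdots(x-d+1)$.

### 2.2. Synchronous operation

A *run* clamps a block $B$ of neurons to a vector $h$ and lets the others float from zero. Without noise, the floating states obey $s^Q\leftarrow T_3h+T_4s^Q$. Here $T_3$ and $T_4$ are the blocks of $T$ leading to the floating neurons from the clamped and floating neurons, respectively.

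Let $F_B$ consist of the rows of $F$ in $B$. If it has full column rank, then

$$Ts\to FF_B^+h,\qquad F_B^+=(F_B^{\mathrm T}F_B)^{-1}F_B^{\mathrm T}. \tag{3}$$

Indeed, the least squares residual on $B$, extended by zeros, is orthogonal to the library. The rate of convergence is

$$\|T_4\|=1-\min_{c\ne0}\|F_Bc\|^2/\|Fc\|^2. \tag{4}$$

### 2.3. Probability estimates

We use the standard Hoeffding, Bernstein and Gaussian concentration inequalities [21], and two further facts.

**(F1)** Let an $n\times m$ matrix have independent entries, each a uniform sign or a standard Gaussian. With probability at least $1-2e^{-t^2}$, its singular values lie within $C(\sqrt m+t)$ of $\sqrt n$ [21, Theorem 4.6.1].

**(F2)** A polynomial of degree at most four in independent signs exceeds $C\log^2L$ times its root mean square with probability at most $L^{-10}$ [22, Theorem 9.23].

## 3. Capacity for a bipolar library

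### 3.1. The cubic step

For a block $B$ of $n$ neurons, write $(y,y')_B=n^{-1}\sum_{i\in B}y_iy_i'$. Given three states, a *cubic step* is a run with $B$ clamped to

$$h_i=\tfrac12\left\{(y,y')_B\,y_i''+(y,y'')_B\,y_i'+(y',y'')_B\,y_i-y_iy_i'y_i''\right\}. \tag{5}$$

This is a trilinear form of the kurtosis iteration of Hyvärinen and Oja [10]. For $\varphi\in\{\pm1\}^N$,

$$(\varphi\cdot p)(\varphi\cdot q)(\varphi\cdot r)=\varphi\cdot\left\{\langle p,q\rangle r+\langle p,r\rangle q+\langle q,r\rangle p-2\,p\odot q\odot r\right\}+g(\varphi), \tag{6}$$

where $g(\varphi)=\sum p_aq_br_c\varphi_a\varphi_b\varphi_c$, summed over distinct $a,b,c$. The step therefore takes $Fp,Fq,Fr$ to $F(p\odot q\odot r)$ plus crosstalk.

A heuristic explains $P_*$. The cue gives a signal-to-noise ratio $P/N$. A cubic step using all neurons turns a small ratio $\gamma$ into $2\gamma^3/(3\alpha)$. If the ratios add, recall is governed by

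$$\gamma\mapsto\frac PN+\frac{2\gamma^3}{3\alpha}.$$

This map has a positive fixed point exactly when $P\le P_*$. The proofs do not rely on this heuristic.

### 3.2. Recall procedure

Discard part of the cue, if necessary, so that $P=\lceil(1+\epsilon)P_*\rceil$. Put

$$J=\lceil(\log\log L)^2\rceil,\qquad \nu=\sqrt{N/P},\qquad \Gamma=\log^{10}L,\qquad R=\nu\Gamma^{3J+2}.$$

Choose disjoint blocks of size $n=\lfloor L/(J^2+J+1)\rfloor$. One contains the cue, $J^2$ are *tree blocks*, and $J$ are *reserve blocks*.

A *plan* is an ordered rooted tree with $J$ internal nodes, each having three children, in which the internal nodes carry distinct tree blocks. The number of plans is

$$\frac1{2J+1}\binom{3J}{J}(J^2)_J=\left(\tfrac{27}4+o(1)\right)^JJ^{2J}=L^{o(1)}. \tag{7}$$

Each run lasts $\lceil\log^3L\rceil$ sweeps and outputs the result of its last sweep. States are clipped to $[-R,R]$ before they are used in (5).

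**Algorithm**

1. Perform a run on the first block, with $h_i=(n/P)f_i$ on the cue and $h_i=0$ elsewhere.
2. For each plan, place the output of step 1 at every leaf. At each internal node, apply a cubic step on its block to the states of its children. Average the root states over all plans.
3. On each reserve block in turn, apply a cubic step to three copies of the current state.
4. Take signs. Then repeat $\lceil\log_2L\rceil$ times: perform a sweep and take signs.

Averaging over structures with distinct labels follows the use of self-avoiding walks and trees in [11, 13].

**Theorem 1.** *Let $L^{1/3+\delta}\le N\le L^{1-\delta}$, $P\ge(1+\epsilon)P_*$ and $0\le\sigma\le\alpha^2$. The algorithm uses $L^{o(1)}$ sweeps and returns $f$ exactly with probability tending to one.*

The proof is in Appendix A.

### 3.3. Polynomial recall rules

We now give the recall rule noiseless access to the whole matrix but restrict its degree, as in [12]. The estimate zero has mean square error one.

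**Theorem 2.** *Let $L^{1/2+\delta}\le N\le L^{1-\delta}$ and $P\le(1-\epsilon)P_*$, and let $i_0$ be a neuron outside the cue. Let $\psi$ be a polynomial of degree at most $L^{\delta/700}$ in the entries of $K$, with coefficients depending arbitrarily on the cue. For large $L$,*

$$E(\psi-f_{i_0})^2\ge1-\sqrt\alpha.$$

*The same holds for polynomials in the entries of $T$ of degree at most $D_1=L^{\delta/2100}$ whose coefficients have absolute sum at most $e^{D_1}$.*

The proof is in Appendix B. It uses the duality method of Sohn and Wein [13]. The new element is the dual certificate, which expresses a clamped Ising magnetization through unclamped pair correlations. Expansions in these correlations are familiar from the inverse Ising problem [15].

## 4. Noise characteristics

A *noisy network* is any measurable, possibly randomized, rule that chooses each input to (2) from the cue and all earlier outputs. It ends by announcing $\hat f\in\{\pm1\}^L$. There is no limit on memory or computation between sweeps. Thresholds, changes of the clamped set, the relaxation methods of [1], and the algorithm above are all allowed.

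**Theorem 3.** *Let $L^{0.96}\le N=o(L)$, $P\le(1-\epsilon)P_*$ and $\sigma\ge L^{-0.08}$. For large $L$, every noisy network using at most $L^{0.04}$ sweeps satisfies*

$$\Pr\{\langle\hat f,f\rangle\ge\epsilon L\}\le e^{-cP_*}.$$

The proof is in Appendix C. Its main step bounds the likelihood of each adaptive history by its likelihood under a mostly Gaussian library. This is a multiplicative form of Lindeberg replacement. Related uses of sharp sub-Gaussian bounds appear in [19, 20]. The Gaussian case is then treated by conditioning [18] and orthogonalization [16].

Theorems 1 and 3 overlap and give a threshold within a single model.

**Corollary.** *Let $L^{0.96}\le N\le L^{1-\delta}$ and $\sigma=\alpha^2$. Among noisy networks using at most $L^{0.04}$ sweeps, the best probability of exact recall tends to one if $P\ge(1+\epsilon)P_*$, and to zero if $P\le(1-\epsilon)P_*$.*

## 5. Conclusion

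For a random bipolar library in the range of Theorem 1, nonlinear operation raises the capacity of the APNN from order $P$ to (1). The constant is optimal for all noisy networks under the conditions of the corollary. Low-degree polynomials fail below the same cue size throughout $L^{1/2+\delta}\le N\le L^{1-\delta}$.

The results are asymptotic, and the averaging over plans is designed for proof rather than practical speed. Theorem 2 does not exclude all polynomial-time algorithms that can read $T$ exactly. Lattice methods beat low-degree bounds in a related model [23]. The threshold for $N$ proportional to $L$ is not determined here.

## Appendices

Notation introduced in an appendix is local to it.

## A. Proof of Theorem 1

Put $\theta=L^{-\delta/4}$. The hypotheses give

$$\nu^2\sqrt\alpha\asymp1,\qquad \nu^{-1}+P^{-1/2}+\nu^3(\alpha+L^{-1/2})=O(\theta). \tag{8}$$

Write $x\lesssim y$ for $x=O(y\log^5L)$. Note that $L/n\le\log L$. By (F1), we may assume that $\Sigma_B=F_B^{\mathrm T}F_B/n$ satisfies $\|\Sigma_B^{-1}-I\|\le C\sqrt{N/n}$ for every block, and that $\|F^{\mathrm T}F/L-I\|=o(1)$.

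We first study the *ideal* algorithm, which has no clipping and returns the limit (3) from each run. We represent a state $Fc$ by its coefficient vector $c$. Thus $f$ is represented by $e_1$.

### A.1. One cubic step

Let $M_B(p,q,r)$ be the output of an ideal cubic step. Define $W_B(p,q,r)\in\mathbb R^N$ by

$$W_B(p,q,r)_k=\frac1n\sum_{i\in B}\ \sum_{a,b,c}F_{ik}F_{ia}F_{ib}F_{ic}\,p_aq_br_c,$$

where $k,a,b,c$ are required to be distinct.

**Lemma A.1.** *Let $p,q,r$ be independent of $F_B$, and put $\Lambda=\|p\|\|q\|\|r\|$. With probability $1-O(L^{-8})$,*

$$\|W_B\|_\infty\lesssim\Lambda L^{-1/2},\qquad \|W_B\|\lesssim\Lambda\sqrt\alpha,$$

$$\left\|M_B-p\odot q\odot r+\tfrac12W_B\right\|\lesssim\Lambda(\alpha+L^{-1/2}).$$

**Proof.** Each entry of $W_B$ has mean square at most $6\Lambda^2/n$, so (F2) gives the first two bounds.

Let $\varphi_i$ be the rows of $F_B$ and put $\xi=n^{-1}\sum_i g(\varphi_i)\varphi_i$. By (6), $M_B$ equals $p\odot q\odot r-\frac12\Sigma_B^{-1}\xi$ plus three terms such as $\frac12\{(Fp,Fq)_B-\langle p,q\rangle\}r$. By (F2), these three terms have norm $\lesssim\Lambda L^{-1/2}$.

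The $k$th entry of $\xi-W_B$ is a quadratic polynomial with root mean square at most

$$\sqrt{2/n}\,\big(|p_k|\|q\|\|r\|+\|p\||q_k|\|r\|+\|p\|\|q\||r_k|\big).$$

Hence $\|\xi-W_B\|\lesssim\Lambda L^{-1/2}$. Finally, $\|(\Sigma_B^{-1}-I)\xi\|\le C\Lambda(N/n)\log^2L\lesssim\Lambda\alpha$. □

We use the lemma $L^{o(1)}$ times, so we may assume its conclusion each time.

### A.2. The average over plans

Step 1 gives $c_0=\Sigma_B^{-1}(e_1+\zeta)$. Here $\zeta_1=0$, and the other entries of $\zeta$ are independent averages of $P$ signs. By the Chebyshev and Hoeffding inequalities and (8), with probability tending to one,

$$\|c_0\|=(1+o(1))\nu,\qquad \|c_0-e_1\|_\infty\lesssim\theta.$$

Condition on such a $c_0$. For a subtree $\tau$ of a plan, let $c_\tau$ be its output. Define $z_\tau$ by the same recursion, with $-\frac12W_B$ in place of $M_B$. If $\tau$ has $m$ nodes, counting leaves, then

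$$\|c_\tau\|,\|z_\tau\|\le\nu\Gamma^m,\qquad \|c_\tau-e_1\|_\infty\le\theta\Gamma^m,\qquad \|c_\tau-z_\tau\|\le\theta\nu\Gamma^m. \tag{9}$$

We prove this by induction, noting that $\Gamma^m=L^{o(1)}$. The inputs $p,q,r$ at a node are independent of its block, because the labels are distinct. They satisfy

$$\Lambda\le\nu^3\Gamma^{m-1},\qquad \|p\odot q\odot r-e_1\|_\infty\le C\theta\Gamma^{m-1},\qquad \|p\odot q\odot r\|\le2+\theta\nu\Gamma^{m-1}.$$

Lemma A.1 and (8) give the first two claims. For the third, also change the arguments of $W_B$ from $c$ to $z$ one at a time, and apply the lemma to each difference.

**Lemma A.2.** *The average $\bar z$ of $z_\tau$ over all plans satisfies*

$$E\|\bar z\|^2\le\nu^2\big(P_*^2/P^2+o(1)\big)^J.$$

**Proof.** The coefficients $n^{-1}\sum_iF_{ik}F_{ia}F_{ib}F_{ic}$ have mean zero and variance $1/n$. They are uncorrelated for different index sets and independent for different blocks. Thus $E\langle z_\tau,z_{\tau'}\rangle=0$ unless the two plans use the same blocks.

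In that case, give each tree an edge above its root, and join these two edges into one. Expand the inner product by assigning an index to every edge. A nonzero term requires, for each block, a matching of its four edge ends in $\tau$ with those in $\tau'$.

The matchings glue the edges into closed loops and $2J+1$ paths between leaves. Take absolute values and drop the distinctness restrictions. Each path then contributes $\|c_0\|^2$, and each loop contributes $N$. There is also a factor $(4n)^{-J}$.

Each tree has $J-1$ edges between internal nodes. A loop avoiding the root edge uses such an edge from each tree, so there are at most $J$ loops. Equality forces the matching to be an isomorphism of rooted labeled trees, ignoring the order of children. For a given $\tau$, there are $6^J$ choices of $\tau'$ together with such a matching. There are $L^{o(1)}$ other choices. Therefore

$$\sum_{\tau'}E\langle z_\tau,z_{\tau'}\rangle\le(1+o(1))\|c_0\|^2\left(\frac{3N\|c_0\|^4}{2n}\right)^J.$$

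Divide by (7) and use $J^2n\sim L$. The base of the power is $(1+o(1))\,2N^3/(9P^2L)$, as claimed. □

By Markov's inequality and (9), the output of step 2 satisfies, with probability tending to one,

$$\|c\|\le\nu(1+\epsilon)^{-J/2},\qquad \|c-e_1\|_\infty\le\theta L^{o(1)}.$$

### A.3. The reserve blocks

While $\|c\|\le\nu$, Lemma A.1 shows that the next output $c'$ satisfies

$$\|c'-e_1\|_\infty\le4\|c-e_1\|_\infty+\Gamma\theta,\qquad \|c'\|\le2+\theta\|c\|+\Gamma\sqrt\alpha\,\|c\|^3.$$

The first quantity stays at most $\theta L^{o(1)}$ for all $J$ steps. Put $\kappa=(3\Gamma\sqrt\alpha)^{1/2}\|c\|$. The second bound gives

$$\|c'\|\le\max\{6,\ 3\theta\|c\|,\ \kappa^2\|c\|\}.$$

Initially $\kappa\le\frac12$, because $(1+\epsilon)^J$ exceeds every fixed power of $\log L$. After $O(\log\log L)$ steps, $\kappa^2\le3\theta$. After $O(1)$ more, $\|c\|\le6$, and this bound persists. One further step gives $\|c-e_1\|\le\theta L^{o(1)}$, which therefore holds at the end of step 3.

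### A.4. Clipping and noise

By Hoeffding's inequality, with probability tending to one, clipping changes none of the ideal inputs to (5). Let $M_B^R$ be the cubic step with clipping. Let $\mathcal D$ be the set of vectors with $\|p\|\le2R/\Gamma$ and $\|p\|_\infty\le2$.

**Lemma A.3.** *With probability tending to one, the following holds for all blocks and all $\Delta$. Moving each argument of $M_B^R$ by at most $\Delta$ within $\mathcal D$ moves its value by at most $\Gamma^{O(J)}\Delta+L^{-8}$.*

**Proof.** Write $[x]$ for the clipped value of $x$. Let $S_1(p)$, $S_2(p,q)$ and $S_3(p,q,r)$ be the block averages of

$$[\varphi\cdot p]\varphi,\qquad[\varphi\cdot p][\varphi\cdot q],\qquad[\varphi\cdot p][\varphi\cdot q][\varphi\cdot r]\varphi.$$

Then

$$2\Sigma_BM_B^R=S_2(p,q)S_1(r)+S_2(p,r)S_1(q)+S_2(q,r)S_1(p)-S_3(p,q,r).$$

If each $S_j$ is replaced by its unclipped mean, the right side becomes $2\,p\odot q\odot r$. This is $O(1)$-Lipschitz on $\mathcal D$. Clipping changes the means by at most $L^{-20}$.

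An increment of a summand of $S_j$, tested against a unit vector if $j\ne2$, has subexponential norm at most $CR^{j-1}\Delta$. Apply Bernstein's inequality on $L^{-20}$-nets of the arguments and test vectors. There are $e^{O(N\log L)}$ combinations. It follows that all increments of $S_j-ES_j$ are at most $\Gamma\sqrt\alpha R^{j-1}\Delta+L^{-10}$.

Since $S_j$ vanishes at zero, the increments of $M_B^R$ are at most $C(1+\Gamma\sqrt\alpha R^2)\Delta+L^{-8}$. By (8), $\sqrt\alpha R^2=\Gamma^{O(J)}$. □

By (4), $\|T_4\|\le1-n/(2L)$. With probability tending to one, every sweep has error at most $2\alpha^2\|s\|$. Summing a geometric series shows that an actual run differs from (3) by $\lesssim\alpha^2\|h\|$, where $\|h\|=O(R^3\sqrt L)$. This also bounds the part of its output outside the library span.

The clipped map (5) is $O(R^2)$-Lipschitz in the states. So if the coefficient vectors entering a step are within $\Delta$ of their ideal values, the output is within

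$$\Gamma^{O(J)}\Delta+\Gamma\alpha^2R^5$$

of its ideal value. The computation has depth at most $2J+1$. All coefficient errors are thus at most $\alpha^{3/4}L^{o(1)}$, which keeps the vectors in $\mathcal D$. The actual output $y$ of step 3 satisfies $\|y-f\|\le L^{1/2-\delta/5}$.

### A.5. The final thresholding

Let $S$ be the set of wrong entries of the current bipolar state $s$. At the start of step 4, $|S|\le L^{1-2\delta/5}$. By (F1) and a union bound, we may assume $\|F_S\|^2\le C(N+|S|\log L)$ for all $S$. We may also assume that every noise entry in step 4 is smaller than $\frac12$ in modulus.

Since $Tf=f$, the number of errors after the next sweep is at most

$$4\|T(s-f)\|^2\le\frac{C(N+|S|\log L)}{L}|S|\le\frac{|S|}2.$$

Step 4 therefore ends at $f$. □

## B. Proof of Theorem 2

Enlarge the cue, avoiding $i_0$, so that $P=\lfloor(1-\epsilon)P_*\rfloor$. Condition on its values. By changing the signs of rows of $F$, we may assume that they are all $+1$. Put $D=\lfloor L^{\delta/700}\rfloor$.

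A *graph* is a loopless multigraph on the neurons, without isolated vertices. We call $i_0$ the *root*, the cue neurons *clamped*, and all other neurons *floating*. A graph $G$ has $d(G)$ edges, and $G!$ is the product of the factorials of their multiplicities.

### B.1. The certificate

Let $\langle\cdot\rangle_A$ denote expectation for spins $x\in\{\pm1\}^L$ with weight $\exp(\sum_{i<j}A_{ij}x_ix_j)$. Let $\langle\cdot\rangle_A^+$ be the same expectation with the clamped spins fixed at $+1$.

The correlations $U_{ij}(A)=\langle x_ix_j\rangle_A$ equal $A_{ij}+O(\|A\|^2)$. They are therefore local analytic coordinates, and we can define numbers $\beta_G$ by

$$\langle x_{i_0}\rangle_A^+=\sum_G\frac{\beta_G}{G!}\prod_{ij\in G}U_{ij}(A). \tag{10}$$

For an injective coloring $\lambda$ of the edges of $G$ by $2,\dots,N$, form the character $\prod_{e=ij}F_{i\lambda(e)}F_{j\lambda(e)}$. Let $\chi_G$ be its average over these colorings, and put

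$$w=\sum_{d(G)\le D}\frac{\beta_G}{G!}\chi_G.$$

**Lemma B.1.** *For every polynomial $\psi$ in $K$ of degree at most $D$, we have $E[w\psi]=E[f_{i_0}\psi]$. Moreover,*

$$E(\psi-f_{i_0})^2\ge1-Ew^2,\qquad Ew^2=\sum_{d(G)\le D}\frac{\beta_G^2}{G!\,(N-1)_{d(G)}}. \tag{11}$$

**Proof.** The function $Z_A=\exp(\sum_{i<j}A_{ij}K_{ij})$ factors over the columns of $F$. Consequently,

$$E[\chi_GZ_A]=E[Z_A]\prod_{ij\in G}U_{ij}(A),\qquad E[f_{i_0}Z_A]=E[Z_A]\langle x_{i_0}\rangle_A^+.$$

By (10), $E[(w-f_{i_0})Z_A]=O(\|A\|^{D+1})$. Comparing Taylor coefficients proves the first claim.

It follows that $E(\psi-f_{i_0})^2=1-Ew^2+E(\psi-w)^2$. Finally, $\chi_G$ is an average of $(N-1)_{d(G)}/G!$ distinct orthonormal characters, and different graphs use different characters. □

### B.2. The coefficients

If $U$ is block diagonal, so is the corresponding $A$. Thus $\beta_G$ can be computed using only the vertices of $G$. It vanishes unless $G$ is connected and contains the root. Flipping one spin shows that it also vanishes unless the root has odd degree and all floating vertices have even degree.

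**Lemma B.2.** *If $G$ has $d$ edges, then $|\beta_G|\le2(400d^5)^d$.*

**Proof.** We may assume that $G$ is connected, so its vertices carry at most $d^2$ couplings. Put $t=1/(100d^4)$. For complex $A$ with $\|A\|_\infty\le t$, the exponent in the weight has modulus at most $d^2t\le1/100$. Expanding the exponential gives

$$\|U(A)-A\|_\infty\le(d^2t)^2=t/100,\qquad |\langle x_{i_0}\rangle_A^+|\le2.$$

By Cauchy's estimate, $U(A)-A$ is $\frac1{50}$-Lipschitz on $\|A\|_\infty\le t/2$. The contraction principle gives an analytic inverse on $\|U\|_\infty\le t/4$. Cauchy's estimate applied to (10) now gives $|\beta_G|\le2\,G!\,(4/t)^d$. □

To obtain the sharp constant, we need exact relations among the coefficients. For an arbitrary edge coloring $\lambda$ of a graph $H$ by $1,\dots,N$, let $m_{ia}$ count the edges of color $a$ at vertex $i$. Using the monic Hermite polynomials, define

$$\Phi_H=\sum_\lambda\prod_{i,a}\mathrm{He}_{m_{ia}}(F_{ia}),\qquad \omega(\lambda)=\prod_{i,a}\mathrm{He}_{m_{ia}}(1).$$

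We will use $\mathrm{He}_1(1)=1$, $\mathrm{He}_2(1)=0$ and $\mathrm{He}_4(1)=-2$.

As a polynomial in a real matrix $F$, $\Phi_H$ equals $e^{-\nabla^2/2}\prod_{ij\in H}K_{ij}$. It is invariant under right multiplication of $F$ by orthogonal matrices. By the first fundamental theorem for the orthogonal group, it is a polynomial in $K$ of degree at most $d(H)$.

Say that $i$ is *odd in color $a$* if $m_{ia}$ is odd, except that clamped vertices are never counted as odd in color 1. We need two kinds of colorings.

- A coloring is *rooted* if the root is odd in color 1 and there are no other odd pairs.
- A coloring is *paired* if color 1 has no odd vertex and every other color has zero or two. Joining each such pair of vertices gives a graph $G(\lambda)$.

Since $\mathrm{He}_m(x)=\mathrm{He}_m(1)x^m$ for $x=\pm1$, Lemma B.1 applied to $\Phi_H$ gives, for $d(H)\le D$,

$$\sum_{\lambda\ \mathrm{paired}}\frac{\omega(\lambda)\,\beta_{G(\lambda)}}{(N-1)_{d(G(\lambda))}}=\sum_{\lambda\ \mathrm{rooted}}\omega(\lambda). \tag{12}$$

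The injective colorings that avoid color 1 contribute exactly $\beta_H$ on the left. All other terms have $d(G(\lambda))<d(H)$.

Suppose that $H$ has a floating vertex of degree two. If $\omega(\lambda)\ne0$, its two edges have different colors. Then $\lambda$ is not rooted, and if $\lambda$ is paired, the vertex has degree two in $G(\lambda)$. Induction in (12) gives $\beta_H=0$.

Thus only *admissible* graphs contribute: connected graphs in which the root has odd degree and each floating vertex has even degree at least four. A *leaf* is a clamped vertex of degree one. A *link* is a floating vertex of degree four adjacent to at least two leaves.

**Lemma B.3.** *Let $H$ be admissible with $d(H)\le D$. Let $i$ be a link with edges to leaves $l,l'$ and to vertices $j,k$, where $k$ is a leaf or a link. Form $H'$ by deleting $i,l,l'$ and joining $j$ to $k$. Then $\beta_H=-2\beta_{H'}$.*

**Proof.** If $j=k$, then $i$, $k$ and their leaves form a component without the root. Hence $j\ne k$, and $H'$ is admissible.

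We use induction on $d(H)$ and compare (12) for $H$ and $H'$. We need only consider colorings with $\omega\ne0$ that are rooted, or paired with $G(\lambda)$ admissible. In these, the edges at any link either all have color 1, or have four distinct colors other than 1. The other possibilities are excluded as follows.

- A color used twice gives $\omega=0$.
- Multiplicities three and one are not rooted, and would give a floating vertex of degree two in $G(\lambda)$.
- A single color other than 1 is not rooted, and would make two leaves a component of $G(\lambda)$.

Suppose first that $ik$ has color 1. Then all edges at $i$ do. These colorings correspond bijectively to the colorings of $H'$ in which $jk$ has color 1. The odd pairs are the same, and $\omega(\lambda)=-2\omega(\lambda')$. This accounts for all rooted colorings of both graphs.

Otherwise, $il$, $il'$ and $ik$ are edges of $G(\lambda)$, and $k$ is a leaf or a link there. The color of $ij$ cannot occur at $k$. If it did, $i$, $k$ and their leaves would form a component of $G(\lambda)$. Give this color to $jk$. The resulting coloring $\lambda'$ has the same weight, and $G(\lambda')$ is obtained from $G(\lambda)$ by the deletion in the lemma.

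Conversely, let $\lambda'$ give $jk$ a color other than 1, and put $d'=d(G(\lambda'))$. It arises in exactly $(N-1-d')_3$ ways. We must give $il,il',ik$ distinct colors other than 1 that have no odd vertex in $\lambda'$. Now

$$(N-1)_{d'+3}=(N-1)_{d'}(N-1-d')_3.$$

By induction, every group of terms for $H$, apart from $\beta_H$, is $-2$ times the corresponding group for $H'$. Hence $\beta_H=-2\beta_{H'}$. □

### B.3. Summation

Call an admissible graph *reduced* if Lemma B.3 does not apply to it. Suppose it has $d$ edges, $v$ floating vertices and $\ell$ clamped vertices. Its cycle rank is $r=d-v-\ell$. Define its excess degree $s\ge0$ by $2d=1+4v+\ell+s$. Then $\ell-2v=1+s-2r$, so

$$\frac{L^vP^\ell}{N^d}=\frac PN\left(\frac{LP^2}{N^3}\right)^v\left(\frac PN\right)^s\left(\frac N{P^2}\right)^r\le\frac PN\,L^{-\delta(r+s)/2}. \tag{13}$$

**Lemma B.4.** *A reduced graph is a single edge or satisfies $d\le28(r+s)$.*

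**Proof.** Call a vertex *special* if it is the root, is clamped with degree above one, or is floating with degree above four. There are at most $s+1$ special vertices, of total degree at most $5s+1$. Call a vertex *ordinary* if it is not special, a leaf, or a link.

After the leaves are deleted, $\sum(\deg-2)=2r-2$. Links contribute zero, ordinary vertices at least $1$, and special vertices at least $-2$. There are therefore at most $2(r+s)$ ordinary vertices.

The total degree $X$ of special and ordinary vertices is thus at most $1+13(r+s)$. Each link has two edges to these vertices and two to leaves, so $d\le2X$. If $r+s=0$, then $X=1$, there are no links, and $d=1$. □

Put $N'=N-D$ and $\gamma=3P/(2N')$. For large $L$,

$$\rho:=\frac{2L\gamma^2}{N'}\le1-\epsilon,\qquad \frac P{N'}+\frac{4L}{N'}\cdot\frac{\gamma^3}{6}\le\gamma. \tag{14}$$

A *branch* is an edge ending either in a leaf, or in a floating vertex that carries three branches. Give it weight $4$ for each floating vertex and $1/N'$ for each edge. By (14) and induction on height, all branches at a given vertex, with distinct neurons as labels, have total weight at most $\gamma$.

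Every admissible graph arises from a reduced graph by reversing Lemma B.3. Such an insertion never turns an existing vertex into a link. Its cumulative effect is therefore as follows.

- Each leaf edge is replaced by a branch.
- Each link is replaced by a nonempty path of floating vertices, each carrying two branches.

Each inserted floating vertex multiplies $\beta^2$ by four. Summing over its label and branches, each additional path vertex contributes at most $(4L/N')(\gamma^2/2)=\rho$.

The graphs that reduce to a single edge therefore contribute at most $\gamma$ to (11). Those reducing to any other isomorphism type $G_0$ contribute at most

$$\beta_{G_0}^2\left(\frac{3}{2\epsilon}\right)^d\frac{L^vP^\ell}{N'^d}.$$

There are at most $(8d^2)^d$ types with $d$ edges. Lemmas B.2 and B.4 and (13) give

$$Ew^2\le\gamma+\frac PN\sum_{d=2}^D\left(Cd^{12}L^{-\delta/56}\right)^d=\left(\frac32+o(1)\right)\frac PN,$$

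because $12/700<1/56$. This is at most $\sqrt{\alpha/2}$ for large $L$, which proves the assertion about $K$.

### B.4. Polynomials in $T$

Put $m=\lfloor D_1^2\rfloor$ and $T_m=I-(I-K/L)^m$. Then $\psi(T_m)$ has degree at most $D$ in $K$.

We now average over the cue as well. By (F1), $\|T-T_m\|\le2^{-m}$ except with probability $2e^{-cL}$. When this holds,

$$|\psi(T)-\psi(T_m)|\le D_1(2e)^{D_1}2^{-m}.$$

Otherwise, the difference is at most $2e^{D_1}(1+N^m)^{D_1}=e^{o(L)}$. Its root mean square is thus $o(1/L)$. The margin between $\sqrt{\alpha/2}$ and $\sqrt\alpha$ absorbs this error. □

## C. Proof of Theorem 3

Enlarge the cue so that $P=\lfloor(1-\epsilon)P_*\rfloor\ge cL^{0.94}$. Call a probability *negligible* if it is at most $e^{-cP}$ for some $c>0$. Multiplication by $e^{o(P)}$ preserves this property. Let $\mathcal E$ be the event $\langle\hat f,f\rangle\ge\epsilon L$.

### C.1. Reduction to probes

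Write $F=[f\mid X]$ and put $\rho=L^{-0.16}$. A *probe* takes a vector $u\in L^{-2}\mathbb Z^L$ with $\|u\|\le2$ and forms

$$a=\langle f,u\rangle,\qquad v=X^{\mathrm T}u+\rho\zeta,\qquad y=Xv+af+\rho\|v\|\xi, \tag{15}$$

where $\zeta,\xi$ are fresh standard Gaussian vectors.

Except with negligible probability, the nonzero eigenvalues of $K/L$ lie in $[\frac12,\frac32]$, and all vectors $\zeta,\xi$ have norm at most $2\sqrt L$. Then $\|y-Ku\|\le C\rho L$.

For a unit vector $s$, use $m=\lceil\log_2L\rceil$ probes to evaluate $s-(I-K/L)^ms$. Round each input to the grid, and substitute zero if its norm exceeds 2. This gives $Ts$ with error at most $Cm\rho$. Adding the noise in (2) simulates a sweep. The whole simulation uses $k\le L^{0.05}$ probes.

Condition on $F$ and the probe noises. Given the same past, a true and a simulated sweep are Gaussian with the same covariance and nearby means. The likelihood ratio of the two histories has second moment at most

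$$\exp\left(CL^{0.04}\,Lm^2\rho^2/\sigma^2\right)=e^{o(P)}.$$

By the Cauchy–Schwarz inequality, it suffices to show that $\mathcal E$ has negligible probability in the simulation.

### C.2. Replacement by Gaussian entries

**Lemma C.1.** *Let $x$ be a uniform sign and $g$ a standard Gaussian. For all sufficiently small $w\ge0$ and all real $b$,*

$$Ee^{bx-wx^2/2}\le e^{Cw^2}Ee^{bg-wg^2/2}.$$

**Proof.** The two expectations are $e^{-w/2}\cosh b$ and $(1+w)^{-1/2}e^{b^2/(2+2w)}$. We have $\log\cosh b\le b^2/2-c\min(b^2,b^4)$. The logarithm of their ratio is therefore at most $wb^2/2-c\min(b^2,b^4)\le Cw^2$. □

Fix $f$ and the simulation's private randomness. Given $X$, the history of all $(v_j,y_j)$ has a density that is a product of Gaussian densities. Fix a value of this history, which also fixes the $u_j$. As a function of one entry $x=X_{il}$, the density is proportional to $e^{bx-w_{il}x^2/2}$, where

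$$w_{il}=r_i+s_l,\qquad r_i=\rho^{-2}\sum_ju_{ji}^2,\qquad s_l=\rho^{-2}\sum_j\frac{v_{jl}^2}{\|v_j\|^2}.$$

The number $b$ depends on the other entries of $X$, but $w_{il}$ does not. Both $\sum r_i$ and $\sum s_l$ are at most $4L^{0.37}$.

Call a row or column *heavy* if its $r_i$ or $s_l$ exceeds $L^{-1/2}$, and *light* otherwise. There are at most $L^{0.9}$ heavy rows and columns. Over the light block, $\sum w_{il}^2\le L^{0.9}$.

Apply Lemma C.1 to the entries of the light block, one at a time. The density of the history under bipolar $X$ is at most $e^{o(P)}$ times its density when that block is Gaussian. There are $e^{o(P)}$ possible heavy sets.

It therefore suffices to fix any set of at most $L^{0.9}$ heavy rows and columns, let the remaining block $X_0$ be Gaussian, and bound $\Pr(\mathcal E)$ uniformly.

### C.3. An equivalent Gaussian channel

Reveal the heavy rows and columns, the entries of $f$ on the heavy rows, and all probe noises. From now on, restrict vectors to the light coordinates. By linearity, the history (15) can be computed from the following observations.

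- For $j\le k_0$, we observe $X_0v_j+a_jf$. Here $v_j$ is either a heavy row of $X$, with $a_j$ the corresponding entry of $f$, or one of the vectors $\zeta$, with $a_j=0$. Thus $k_0\le2L^{0.9}$.
- For at most $k$ further indices $j$, we choose $u_j$ adaptively. We observe $a_j=\langle f,u_j\rangle$, $v_j=X_0^{\mathrm T}u_j$ and $X_0v_j+a_jf$.

We may orthonormalize the $u_j$ and omit dependent ones. The original inputs lie on a grid. Hence, given the past, $a_j$ lies in a known list of at most $L^3$ numbers. Call its position in that list the $j$th *digit*.

Orthonormalize the $v_j$ to obtain $q_j$. Put $b_j=\langle v_j,q_j\rangle$, and define

$$a_j=\sum_{i\le j}\langle v_j,q_i\rangle\mu_i,\qquad \gamma_j=\sum_{i\le j}\mu_i^2.$$

The observations $X_0v_j+a_jf$ are then equivalent to $X_0q_j+\mu_jf$. By (F1), except with negligible probability, the Gram matrix of $v_1,\dots,v_{k_0}$ has least eigenvalue at least $N/2$. In that case, $\gamma_{k_0}\le2k_0/N=o(P/N)$.

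Let $\Pi_j$ project onto the $u_i$ with $i\le j$, with $\Pi_j=0$ for $j\le k_0$. Given $f$ and the past, the part of $X_0$ orthogonal to the vectors already used on each side is still standard Gaussian. We can therefore write

$$(I-\Pi_j)X_0q_j=(I-\Pi_j)g_j,$$

with fresh standard Gaussian vectors $g_j$. For $j>k_0$, the vector $b_jq_j$ is a fresh standard Gaussian in the complement of $q_1,\dots,q_{j-1}$.

Put $Y_j=\mu_jf+g_j$ and $Z_j=\sum_{i\le j}\mu_ig_i$. For $i<j$ and $j>k_0$,

$$\langle v_j,q_i\rangle=\langle u_j,g_i\rangle=\langle u_j,Y_i\rangle-\mu_ia_j.$$

It follows that

$$b_j\mu_j=\langle u_j,f-Z_{j-1}\rangle. \tag{16}$$

Also, $\Pi_j(X_0q_j+\mu_jf)$ is determined by the $v_i$ and $a_i$. The entire history can thus be generated from the cue, the digits, the $Y_j$, and randomness independent of $f$.

### C.4. The barrier

Put $\bar\gamma=3P/(2N)$. Then $\bar\gamma\to0$ and

$$P+\tfrac23L\bar\gamma^3\le(1-\epsilon/3)N\bar\gamma. \tag{17}$$

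Prescribe a sequence of digits and generate the history from it, whether or not the digits are correct. In this process, $f$ enters only through the cue and the $Y_j$. Put

$$x_l=\sum_{j\le l}\mu_jY_j=\gamma_lf+Z_l.$$

Given the history through step $l$, the entries of $f$ are independent. Their mean $m_l$ equals $f$ on the cue and $\tanh x_l$ elsewhere.

Fix a small $\epsilon'>0$. The following statements hold except with negligible probability.

**(i)** We have $b_j^2\ge(1-\epsilon')N$ for all $j>k_0$, and $\sum_{i\ge j>k_0}\langle u_j,g_i\rangle^2\le P$.

These are chi-square tail bounds, with $N-o(N)$ and at most $k^2=o(P)$ degrees of freedom, respectively.

**(ii)** We have $\|\Pi_{l+1}(f-m_l)\|\le\epsilon'\sqrt P$ at every step. At the last step, $\langle\hat f,f-m_l\rangle\le\epsilon L/2$.

The projection is determined by the history through step $l$ and has rank at most $k$. Conditional Hoeffding bounds and a net of size $5^k$ give the claims.

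**(iii)** Whenever $\gamma_l\le\bar\gamma$, we have $\|x_l\|=o(\sqrt L)$ and

$$\|(1+\gamma_l)m_l-x_l\|\le\left(P+\tfrac23L\bar\gamma^3\right)^{1/2}+\epsilon'\sqrt P.$$

To see this, note that $\mu_j$ is chosen before $g_j$. We may thus realize $Z_l$ as the value at time $\gamma_l$ of a vector Brownian motion independent of $f$.

At a fixed time $\gamma\le\bar\gamma$, an entry of $x$ is $\gamma f_i+\sqrt\gamma\,g$, with $g$ standard Gaussian. On the cue, the corresponding entry of $(1+\gamma)m-x$ has mean square $1+\gamma$. Elsewhere,

$$(1+\gamma)\tanh x_i-x_i=-\tfrac13\gamma^{3/2}(g^3-3g)+O(\gamma^2)$$

in root mean square. Its mean square is therefore $(\frac23+o(1))\gamma^3$.

Both norms in (iii) are $\sqrt\gamma$-Lipschitz in the Gaussian vector. Gaussian concentration proves the bounds on a time grid of spacing $L^{-2}$. Between grid points, the Brownian motion moves by at most 1 in norm, except with probability $e^{-cL}$. This proves (iii).

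There are at most $L^{3k}=e^{o(P)}$ digit sequences. By a union bound, (i)–(iii) hold for the correct sequence, except with negligible probability. For that sequence, (16) holds as well.

We claim that $\gamma_l\le\bar\gamma$ throughout. This is true at $l=k_0$. Suppose it is true at $l$. For $k_0<j\le l+1$, (16) gives

$$b_j\mu_j=\langle u_j,f-Z_l\rangle+\sum_{i=j}^{l}\mu_i\langle u_j,g_i\rangle.$$

By (i), the last terms form a vector of norm at most $\sqrt{\bar\gamma P}=o(\sqrt P)$. Moreover,

$$f-Z_l=(1+\gamma_l)(f-m_l)+\{(1+\gamma_l)m_l-x_l\}.$$

The $u_j$ are orthonormal, so (i)–(iii) and (17) yield

$$(1-\epsilon')N(\gamma_{l+1}-\gamma_{k_0})\le\left(\sqrt{(1-\epsilon/3)N\bar\gamma}+4\epsilon'\sqrt P\right)^2.$$

For $\epsilon'$ small enough in terms of $\epsilon$, this gives $\gamma_{l+1}\le\bar\gamma$ and proves the claim.

At the last step, $\|m_l\|\le\sqrt P+\|x_l\|=o(\sqrt L)$. Using (ii) and restoring the heavy rows, we obtain

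$$\langle\hat f,f\rangle\le\epsilon L/2+o(L)<\epsilon L.$$

Thus $\mathcal E$ has negligible probability. □
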